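# Semi-supervised learning on edge streams without randomness

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

When labels are scarce and similarities are cheap, *semi-supervised learning* (SSL) spreads the few labels over a similarity graph. The standard rule is the *harmonic function solution* (HFS; Zhu et al., 2003; Belkin et al., 2004). A dense graph on $n$ nodes may not fit in memory. Calandriello et al. (2026) therefore read its edges once, keep a spectral sparsifier in $O(n\operatorname{polylog}n)$ space, and solve HFS on the sparsifier.

Their algorithm, Sparse-HFS, samples edges at random. Their analysis, however, uses only the spectral guarantee, which can be met deterministically within the same space budget (Batson et al., 2012; McGregor, 2014). The resulting generalization bound needs strong regularization, and one may hope to remove this restriction.

In this paper we show that this is impossible, for spectral sparsifiers and for every other deterministic summary of near-linear size. For unweighted graphs, two labels and any fixed number $p$ of passes, the deterministic space needed to approximate the unregularized HFS within a constant is
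$$\widetilde\Theta\big(n^{1+1/(2p)}\big)\ \text{ at one given node},\qquad \widetilde\Theta\big(n^{1+1/(p+1)}\big)\ \text{ at all nodes}.$$
We also find the tight dependence on the regularizer. On weighted graphs, one deterministic pass needs $\Omega(n^2)$ bits, and near-linear space takes $\Theta(\log n/\log\log n)$ passes. With randomness, one pass and near-linear space suffice. The gap affects learning too: on some graphs exact HFS is almost perfect, while no predictor built from a small deterministic summary does appreciably better than predicting zero.

Assadi et al. (2022) separated deterministic from randomized one-pass streaming for coloring, and Diddapur (2026) did so for cliques and independent sets. A multi-pass separation for graph isomorphism follows from the equality problem (arXiv:2612.18900). Bounds of the form $n^{1+\Omega(1/p)}$ are known for distances and for sampling directed walks (Feigenbaum et al., 2008; Guruswami & Onak, 2013; Chen et al., 2021). We borrow their layered trees, but their proofs also cover randomized algorithms, for which our problem is easy. We know of no earlier superlinear lower bound for HFS at constant accuracy.

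On the algorithmic side, Liu et al. (2023) solve Laplacian systems on a stream by iterative refinement with a sparsifier. The usual energy-norm analysis of this method gives $\widetilde O(n^{1+2/p})$ bits for all nodes, which is trivial for $p\le2$.

## 2. Deterministic SSL on a Stream

**Notation.** $\mathcal G$ is a connected graph on $n$ nodes with integer weights $w_e\in[1,W]$, where $W\le n^2$. It is *unweighted* if $W=1$. A set $\mathcal S$ of $l$ nodes carries labels $y_i\in[-1,1]$. The generalization error $R(f)$ is the mean of $(f(x)-y_x)^2$ over the unlabeled nodes. The symbol $\widetilde O$ hides a fixed power of $\log n$.

For an edge $e=(x,x')$ we write $\nabla_ef=f(x)-f(x')$ and $f_e=(f(x)+f(x'))/2$. Thus $\nabla_e(f\phi)=f_e\nabla_e\phi+\phi_e\nabla_ef$.

**HFS.** For $0<\gamma\le1$,
$$\hat f=\arg\min_f\ \tfrac1l\sum_{i\in\mathcal S}(f(i)-y_i)^2+\gamma f^{\mathsf T}L_{\mathcal G}f .$$
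The value $\gamma=0$ denotes the limit in which $\hat f=y$ on $\mathcal S$. Stable-HFS adds the constraint $\langle f,\mathbf 1\rangle=0$.

We view HFS as an electrical network. For $\gamma>0$, join each $i\in\mathcal S$ by an edge of weight $1/(\gamma l)$ to a new *terminal* held at the value $y_i$. For $\gamma=0$, the terminals are the nodes of $\mathcal S$. Let
$$\mathcal E_{\mathcal G}(f,\phi)=\sum_e w_e\nabla_ef\,\nabla_e\phi,$$
terminal edges included, and write $\mathcal E_{\mathcal G}(f)=\mathcal E_{\mathcal G}(f,f)$. Let $\mathcal U$ be the space of functions that vanish on the terminals.

The solution $\hat f$ minimizes the energy given its terminal values. Hence $\mathcal E_{\mathcal G}(\hat f,\phi)=0$ for all $\phi\in\mathcal U$, and $|\hat f|\le1$. Comparing $\hat f$ with the function that is zero off the terminals, and with the one that also equals $y$ on $\mathcal S$, gives
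$$\mathcal E_{\mathcal G}(\hat f)\le2\Lambda,\qquad \Lambda:=\min\{1/\gamma,\ lnW\}.$$

The *Green's function* of a non-terminal $v$ is the $g\in\mathcal U$ with $\mathcal E(g,\phi)=\phi(v)$ for all $\phi\in\mathcal U$. Its maximum $g(v)$ is the resistance from $v$ to the terminals. So $0\le g\le2n$ in any graph that has a spanning tree with weights at least 1.

**Definition 1.** *A deterministic $p$-pass algorithm with space $s$ reads the edges $p$ times in the same order and keeps $s$ bits between edges. Its output is a function of its final state. Computation is free and may depend on $n,\gamma,\mathcal S,y_{\mathcal S}$.*

- *In task* ONE, *it outputs $\hat f(v)$ within $\pm\varepsilon$, for an unlabeled node $v$ known in advance. We set $k=2p-1$.*
- *In task* ALL, *it outputs every entry of $\hat f$ within $\pm\varepsilon$. We set $k=p$.*

**Local-HFS.** Our algorithm has three ingredients. The first is a *filter* with threshold $\tau\le1$. It keeps an edge if its endpoints have effective resistance above $\tau$ in the graph of edges kept so far, and rejects it otherwise.

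The filter keeps a spanning tree, and it keeps $O(n\log n/\tau)$ edges in total. Indeed, the weighted number of maximal spanning forests never decreases and is at most $n^{O(n)}$. Each kept edge that closes a cycle multiplies this number by at least $1+\tau$. This is the determinant argument of Cohen et al. (2016).

The second ingredient is the theorem of Batson et al. (2012). For $0<\alpha<1$, every weighted graph $P$ on $n'$ nodes has a reweighted subgraph $P'$ with $O(n'/\alpha^2)$ edges and $(1-\alpha)L_P\preceq L_{P'}\preceq(1+\alpha)L_P$. We apply it only to pieces of small diameter, found by ball growing (Awerbuch, 1985).

The third is iterative refinement. Given a stored graph $\mathcal H$, put $\Delta=\mathcal E_{\mathcal H}-\mathcal E_{\mathcal G}$, and define $\Phi f\in\mathcal U$ by
$$\mathcal E_{\mathcal H}(\Phi f,\phi)=\Delta(f,\phi)\quad\text{for all }\phi\in\mathcal U.\tag{1}$$
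Applying $\Phi$ takes one pass, in which $L_{\mathcal G}f$ is accumulated.

> **Algorithm 1: Local-HFS** (parameter $K\ge1$)
> 1. Set $J=\lceil2\log_2n\rceil+2$ and $\alpha=1/(16J\sqrt K)$.
> 2. In pass 1, run the filter with threshold $1/(J^2K)$. Group the rejected edges into level-0 graphs of $\lceil n/\alpha^2\rceil$ edges. Whenever two graphs have the same level, replace them by Algorithm 2 applied to their sum, one level higher.
> 3. Let $\mathcal H$ be the sum of everything stored, and let $\tilde f$ be its HFS.
> 4. In passes $2,\dots,p$, compute $\Phi\tilde f,\dots,\Phi^{p-1}\tilde f$. For ONE, also compute $\Phi g,\dots,\Phi^{p-1}g$, where $g$ is the Green's function of $v$ in $\mathcal H$.
> 5. Output $\sum_{i<k}\Phi^i\tilde f$. For ONE, evaluate this sum at $v$ using (11).

> **Algorithm 2: Local sparsification**
> 1. While nodes remain, pick one and consider the balls $B_t$ around it, in the hop metric of the remaining graph. Take the least $t$ with $|B_{t+1}|\le2|B_t|$. Make the edges that touch $B_t$ a *piece*, and delete $B_t$.
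> 2. Replace each piece by a $1\pm\alpha$ sparsifier of it.

## 3. Theoretical Analysis

We start with the lower bounds.

**Theorem 1.** *There is an absolute constant $C$ such that every deterministic $p$-pass algorithm for* ONE *or* ALL, *with $\varepsilon=1/2$ and two labels $\pm1$, obeys the following bounds.*

*(a) On unweighted graphs, if $\Lambda\ge(Cp)^{Cp}$, then $s\ge n\Lambda^{1/(k+1)}/(Cp)^{Cp}$.*

*(b) On weighted graphs, if $\gamma=0$ and $n\ge(Cp)^{Cp}$, then $s\ge n^{1+1/k}/(Cp)^C$.*

*For even $n$, both bounds also hold for stable-HFS.*

The next theorem is set in the transductive model of Calandriello et al. (2026), where $\mathcal S$ is uniformly random. As in Sparse-HFS, the summary of the graph is built without looking at $\mathcal S$. Otherwise $\mathcal S$ itself would supply random bits.

**Theorem 2.** *For every $\eta\in(0,1)$, $p\ge1$ and $l\ge l_0(\eta)$ there is $c_0>0$ with the following property. Let $W=1$ and $\Lambda\ge1/c_0$. Take any deterministic $p$-pass algorithm that sees only the edges and has space $s\le c_0n\Lambda^{1/(2p)}$. Take any predictor $f$, possibly randomized, computed from its final state and from $(\mathcal S,y_{\mathcal S})$. Then there are an unweighted graph, an edge order and labels $y\in\{\pm1\}^n$ for which*
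$$\mathbb E\,R(\hat f)\le\eta\qquad\text{and}\qquad\mathbb E\,R(f)\ge1-\eta .$$

The zero predictor has error 1, so the summary is essentially useless on this graph. In particular, apply Theorem 2 to a deterministic one-pass spectral sparsifier. For $\gamma\le1/n$, even spectral accuracy $1\pm n^{-1/5}$ does not preserve the generalization error.

This does not contradict the bound of Calandriello et al. (2026). Its proof needs $l\gamma\lambda_1>1$, where $\lambda_1$ is the smallest nonzero Laplacian eigenvalue, and this fails on our graphs. Theorem 2 shows that an extension to weak regularization must use the randomness of the sampling.

The main device in the proof is to move a random input to the nearest input that produces the most common memory state. Brody et al. (2010) used this move for the Gap-Hamming problem. We apply it to the layers of a planted tree, from the outside in.

*Proof of Theorems 1 and 2.*

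**Step 1 (the graphs).** Fix positive integers $r,d,b,w,N,\lambda$ with $b\le d$, and put $M=dw/b$. The *pivot* is $c=p$ for ONE and for Theorem 2, where $k=2p-1$. It is $c=1$ for ALL.

An *address* of depth $i$ is an element of $[r]\times[d]^i$. For $0\le i\le k$, let $N_i=Nb^{k-i}$. Layer $V_i$ consists of the pairs $(a,x)$, where $a$ is an address of depth $i$ and $x\in[N_i]$.

There are also two cliques $B_+,B_-$. Each has at least $q\ge d$ nodes and edge weight $\lambda w^{k+1}$. The cliques and a unit-weight path through $V_k$ form the *fixed edges*. The other edges come in blocks $0,\dots,k+1$.

For $1\le i\le k$, block $i$ is a *table* indexed by $V_{i-1}\times[d]$, with values in $[N_i]$. The value $x'$ at entry $((a,x),u)$ is an edge of weight $w^i$ from $(a,x)$ to $(au,x')$. The table has $m_i=d|V_{i-1}|\ge m_1$ entries. We assume
$$d\ge M,\qquad N\ge M,\qquad ps\le m_1/M.\tag{2}$$

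For each address $a$ of depth $i$, independently, draw two uniform *marks* $\mu^+(a),\mu^-(a)\in[N_i]$. They are equal if $i<c$ and independent if $i\ge c$. Let $\mu_i$ denote all marks of depth $i$. The *roots* are $z_j=(j,\mu^+(j))\in V_0$ for $j\in[r]$.

Block $k+1$ joins each node $(a,\mu^\pm(a))\in V_k$ to the first $d$ nodes of $B_\pm$, with weight $w^{k+1}$. Block 0 joins every node of a fixed set $Q_j$ of new nodes to $z_j$, with weight 1. For ALL, the sets $Q_j$ and block 0 are absent.

For any choice of tables, the graph is connected and has no parallel edges.

**Step 2 (planting).** Given $\sigma\in\{\pm1\}^r$, we define *ideal* tables $A_i$ that send marks to marks. Start from independent uniform tables $U_i$. For each address $a$ of depth $i-1$, each $u\in[d]$ and each sign, overwrite entry $((a,\mu^\pm(a)),u)$ with $\mu^\pm(au)$.

The two signs may compete for one entry. If $i=c$, the winner is $\sigma_j$, where $j$ is the first coordinate of $a$. If $i\ne c$, the winner is $+$.

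Only $A_c$ depends on $\sigma$. For fixed $\sigma$, the table $A_i$ is a function of $(\mu_{i-1},\mu_i,U_i)$. Given $\mu_{i-1}$, its entries are distinct members of a family of independent uniform variables. Hence $A_i$ is uniform and independent of $\mu_{i-1}$.

**Step 3 (the adversary).** The *rank* of block $i$ is $|i-c|$. The tables have rank at most $p-1$, and the other blocks have rank $p$. The stream lists the fixed edges first, and then the blocks by nondecreasing rank.

Blocks of rank $p$ are *frozen* from the start. Each table has a set $\mathcal A_i$ of candidates, initially all tables. At the start of pass $t$, exactly the tables of rank at most $p-t$ are not frozen. Pass $t$ is simulated as follows, with ties broken by a fixed rule.

1. Run the algorithm on the fixed edges.
2. For each unfrozen table in stream order, group its candidates by the state they lead to. Keep a largest group as $\mathcal A_i$, and move to its state.
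3. Run the algorithm on the frozen blocks.
4. Freeze each table of rank $p-t$ to the $A_i'\in\mathcal A_i$ nearest to $A_i$ in Hamming distance.

Let $\mathcal G_\sigma$ be the graph with tables $A'_i$. The algorithm's run on $\mathcal G_\sigma$ follows the simulation. The vector $\sigma$ is first used when $A'_c$ is frozen, after the last pass. Therefore *all $2^r$ graphs $\mathcal G_\sigma$ give the same final state.*

The final set $\mathcal A_i$ is fixed in item 2 of pass $p-|i-c|$. The frozen blocks read before that moment have rank at least $|i-c|+2$. By downward induction on the rank, $\mathcal A_i$ depends only on the ideal tables and rank-$p$ blocks of rank at least $|i-c|+2$. Their indices $i'$ satisfy $|i'-i|\ge2$, so $\mathcal A_i$ is independent of $(\mu_{i-1},\mu_i,U_i)$. With Step 2, this shows that
$$\mu_{i-1},\ A_i,\ \mathcal A_i\ \text{ are mutually independent.}\tag{3}$$

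We use the inequality of McDiarmid (1989). If a function $D$ of $m$ independent variables changes by at most 1 when one variable changes, then $\Pr(D\le\mathbb ED-t)\le e^{-2t^2/m}$.

Condition on $\mathcal A_i$, which has density at least $2^{-ps}$, and let $D$ be the distance from $A_i$ to $\mathcal A_i$. Then $2^{-ps}\le\Pr(D=0)\le e^{-2(\mathbb ED)^2/m_i}$. By (2),
$$\mathbb E\,\operatorname{dist}(A_i,A_i')/m_i\le\sqrt{ps/m_i}\le1/\sqrt M.\tag{4}$$

**Step 4 (the walk follows the marks).** Consider the random walk on $\mathcal G_\sigma$ from $z_j$, ignoring excursions to $Q_j$. Let $\pi_j$ be the probability that it visits $V_1,\dots,V_k,B_{\sigma_j}$ in its first $k+1$ steps. We claim that for each $\sigma$,
$$\mathbb E\ \frac1r\sum_j(1-\pi_j)\le\frac{7k}{\sqrt M}.\tag{5}$$

Draw $(j,u_1,\dots,u_k)$ uniformly, independently of everything else. Put $a_i=(j,u_1,\dots,u_i)$ and $x_i=(a_i,\mu^{\sigma_j}(a_i))$. By (3), the entry $e_i=(x_{i-1},u_i)$ is uniform and independent of $(A_i,A_i')$.

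Call the draw *sound* if $A_i(e_i)=A_i'(e_i)$ for all $i$, and $\mu^+(a_i)\ne\mu^-(a_i)$ for all $i\ge c$. By (4), it is unsound with probability at most $k/\sqrt M+k/N$. For a sound draw, $x_0,\dots,x_k$ is a path in $\mathcal G_\sigma$, and the only clique adjacent to $x_k$ is $B_{\sigma_j}$.

Next we bound the chance of stepping backward. Let $x_i^*$ be the node to which $A_i$ sends $e_i$, so that $x_i^*=x_i$ for a sound draw. Let $D_i$ and $D_i'$ count the entries of $A_i$ and of $A_i'$ that point to $x_i^*$. Since $A_i$ is uniform,
$$\mathbb ED_i\le1+N_{i-1}/N_i\le2b.$$

Given both tables, a node is $x_i^*$ with probability equal to its $A_i$-degree divided by $m_i$. The $A_i'$-degrees sum to $m_i$. Hence $\mathbb E[D_i'\mathbf 1\{D_i\le\theta\}]\le\theta$ for every $\theta>0$. Taking $\theta=b\sqrt M$ and using Markov's inequality,
$$\mathbb E\min\{1,D_i'/(dw)\}\le\frac{2b}\theta+\frac\theta{bM}=\frac3{\sqrt M}.$$

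On a sound path, each $x_i$ with $i\ge1$ has $d$ forward edges of weight $w^{i+1}$ and $D_i'$ backward edges of weight $w^i$. The node $x_k$ also has at most two path edges. So the walk follows this path and then enters $B_{\sigma_j}$ with probability at least
$$d^{-k}\Big(1-\frac2d-\sum_i\min\{1,D'_i/(dw)\}\Big).$$
Different draws give different paths. Summing over them bounds the left side of (5) by $4k/\sqrt M+k/N+2/d$. The claim now follows from (2).

**Step 5 (from the walk to HFS).** Suppose that no labeled node lies in a layer. Suppose also that each $B_\pm$ contains labeled nodes, all with label $\pm1$.

Consider the function that equals $\pm1$ on $B_\pm$, equals $y$ on $\mathcal S$ and the terminals, and is zero elsewhere. Its energy is at most $2r(dw)^{k+1}+l$, and so is that of $\hat f$. The resistance from a node of $B_\pm$ to a terminal of value $\pm1$ is at most $2/(q\lambda w^{k+1})+\gamma l$. Therefore $|\hat f\mp1|\le\beta$ on $B_\pm$, where
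$$\beta^2=\big(2r(dw)^{k+1}+l\big)\Big(\frac2{q\lambda w^{k+1}}+\gamma l\Big).$$

The function $\hat f$ is harmonic at unlabeled nodes. If $Q_j$ contains no labeled node, then $\hat f=\hat f(z_j)$ on $Q_j$. Stopping the walk on $B_+\cup B_-\cup\mathcal S$ then gives
$$\sigma_j\hat f(z_j)\ge1-\beta-2(1-\pi_j).\tag{6}$$

**Step 6 (Theorem 1).** Take $r=1$, $q=n/5$ and $M=(100k)^2$. Put one labeled node in each clique. For ONE, let $Q_1=\{v\}$. Unused nodes join the cliques.

For (a), let $w=\lambda=1$. Let $d=Mb$ be the largest multiple of $M$ with $d^{k+1}\le\Lambda/10^5$, and let $N=\lfloor n/(8d^k)\rfloor$. Since $\Lambda\le2n$, we have $N\ge d\ge M$. The layers grow by the factor $M$ and contain at most $n/4$ nodes. Moreover,
$$\beta^2\le\frac{88\,d^{k+1}}\Lambda<10^{-3},\qquad m_1\ge\frac{dn}{16M^k},\qquad d\ge\frac12\Big(\frac\Lambda{10^5}\Big)^{1/(k+1)}.$$

For (b), let $w=N=M$ and $\lambda=n$. Let $b=d$ be the largest integer with $(k+1)Md^k\le n/4$, so the layers again contain at most $n/4$ nodes. For large $C$ we have $d\ge M$, and all weights are at most $nM^{k+1}\le n^2$. Since $(d+1)^k\le2d^k$, we also have $d^k\ge n/(8(k+1)M)$. Thus
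$$\beta^2\le\frac{8d^{k+1}}{qn}<10^{-3},\qquad m_1=Md^{k+1}\ge\frac{n^{1+1/k}}{64(k+1)^2M}.$$

In both cases, an algorithm with less space than claimed satisfies (2). By (5), there is an outcome of the construction in which the values of $1-\pi_1$ for $\sigma=+1$ and $\sigma=-1$ sum to at most $0.14$. Since $\beta\le0.1$, inequality (6) shows that the values of $\hat f(z_1)$ on the two graphs differ by at least $2-0.2-0.28>1$. For ONE, $\hat f(v)=\hat f(z_1)$. The algorithm gives the same output on both graphs, so it errs by more than $1/2$ on one of them.

For stable-HFS, add a second copy of the layers and of $Q_1$. It uses the same tables, but is attached to the cliques with the signs exchanged. Each block now lists the edges of both copies, and $\beta^2$ at most doubles. With cliques of equal size, swapping the copies and the cliques is an automorphism that negates the labels. Hence $\langle\hat f,\mathbf 1\rangle=0$, and stable-HFS equals HFS.

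**Step 7 (Theorem 2).** Let $\delta$ be a small constant multiple of $\eta^2$, and choose $l_0$ with $2(1-\delta)^{l_0}\le\delta$. Take
$$w=\lambda=1,\qquad r=\lceil l/\delta\rceil,\qquad q=\delta n,\qquad M=\lceil(7k/\delta)^2\rceil.$$
Let $d=Mb$ be the largest multiple of $M$ with $d^{k+1}\le c_1\Lambda$. Let $N$ be the largest integer with $|V_k|\le\delta n/(2l)$.

Choose $c_1$, and then $c_0$, small enough in terms of $\delta,l,p$. Then $N\ge d\ge M$, $d\le q$, $\beta\le\delta$ and $m_1=\Omega(n\Lambda^{1/(2p)})$, so (2) holds.

Give each clique between $\delta n$ and $2\delta n$ nodes, and split the remaining nodes equally among $Q_1,\dots,Q_r$. Draw $\sigma$ uniformly. Set $y=\sigma_j$ on $Q_j$, $y=\pm1$ on $B_\pm$, and $y=1$ on the layers. The sets $Q_j$ that avoid $\mathcal S$ always cover at least a $1-6\delta$ fraction of the nodes.

With probability at least $1-2\delta$, the set $\mathcal S$ avoids the layers and meets both cliques. In that case (6) bounds the squared loss of $\hat f$ on each unlabeled $Q_j$ by $2\beta+4(1-\pi_j)$. The loss never exceeds 4. Averaging over the construction, $\sigma$ and $\mathcal S$, and using (5), we get $\mathbb ER(\hat f)=O(\delta)$.

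If $Q_j$ avoids $\mathcal S$, then by Step 3 the sign $\sigma_j$ is uniform given the final state and $(\mathcal S,y_{\mathcal S})$. Every predictor has expected loss at least 1 on such a set. We may clip $f$ to $[-1,1]$, which only lowers its error. Then $R(f)\le4$ and $\mathbb ER(f)\ge1-6\delta$.

Consequently, some fixed graph and labeling satisfy
$$\mathbb ER(f)-\tfrac4\eta\,\mathbb ER(\hat f)\ge1-O(\delta/\eta)\ge1-\eta .$$
Since $R(\hat f)\ge0$ and $R(f)\le4$, both claims follow. ∎

We now show that the exponents of Theorem 1(a) are attained.

**Theorem 3.** *For every $\gamma\in[0,1]$, $\varepsilon\in(0,1)$ and $p\ge1$, Local-HFS with a suitable $K$ solves* ONE *and* ALL *deterministically in $p$ passes, using $\widetilde O\big(n\Lambda^{1/(k+1)}/\varepsilon^2\big)$ bits.*

For unweighted graphs, two labels, $\varepsilon=1/2$ and fixed $p$, the deterministic space complexity is therefore
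$$\widetilde\Theta\big(n\cdot\min\{n,1/\gamma\}^{1/(k+1)}\big)$$
once the minimum exceeds a constant depending on $p$. The regularizer that controls stability thus also controls memory. A constant number of deterministic passes meets the $O(n\operatorname{polylog}n)$ budget exactly when $\gamma\ge1/\operatorname{polylog}n$.

On weighted graphs $\Lambda\le n^4$. So for $\gamma=0$, Theorems 1(b) and 3 show that this budget takes $\Theta(\log n/\log\log n)$ passes. Finally, the first pass of Local-HFS does not use the labels, so Theorem 2 is tight for $p=1$ up to logarithms.

Turning an energy bound into a pointwise bound loses a factor $\sqrt{g(v)}$, which can be $\sqrt n$. We avoid this loss by showing that $\Phi$ contracts an energy *weighted by the Green's function*. The argument adapts classical weighted estimates (Agmon, 1982) and Hardy inequalities built from Green's functions (see Keller et al., 2018).

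*Proof.*

**Step 1 (weighted energy).** Fix a connected network, a non-terminal $v$ with Green's function $g$, and $\rho>0$. Put
$$\omega=g+\rho,\qquad\|f\|_\pm^2=\sum_ew_e\,\omega_e^{\pm1}(\nabla_ef)^2,$$
and let $\kappa\ge1+\ln(1+g(v)/\rho)$. Write $\operatorname{res}$ for effective resistance and $h$ for the HFS of this network. We prove that for all $u\in\mathcal U$,
$$|g(x)-g(x')|\le\operatorname{res}(x,x'),\tag{7}$$
$$\|g\|_-^2\le\kappa,\qquad\sum_ew_eg_e(\nabla_eh)^2\le\tfrac12,\tag{8}$$
$$u(v)^2\le\kappa\|u\|_+^2,\qquad\mathcal E(u,\omega u)\ge\|u\|_+^2,\qquad\|\omega u\|_-\le2\kappa\|u\|_+.\tag{9}$$

For (7), glue the terminals together, and let $\psi\in\mathcal U$ be the potential of a unit current from $x$ to $x'$. Then $g(x)-g(x')=\mathcal E(\psi,g)=\psi(v)$. All values of $\psi$, including 0, lie in $[\psi(x'),\psi(x)]$. This interval has length at most $\operatorname{res}(x,x')$.

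The current of $g$ is an acyclic unit flow from $v$ to the terminals. It decomposes into a random path $\Pi$ along which $g$ decreases, with $\Pr(e\in\Pi)=w_e|\nabla_eg|$. On every such path,
$$\sum_{e\in\Pi}|\nabla_eg|/\omega_e\le\sum_{e\in\Pi}|\nabla_e\ln\omega|\le\kappa .$$
Taking expectations gives $\|g\|_-^2\le\kappa$.

Since $gh\in\mathcal U$, the product rule gives
$$0=\mathcal E(h,gh)=\sum_ew_eg_e(\nabla_eh)^2+\tfrac12\mathcal E(g,h^2).$$
Here $\mathcal E(g,h^2)=h(v)^2-\mathbb E\,h(\text{end of }\Pi)^2\ge-1$. This proves (8).

The function $u$ vanishes at the end of $\Pi$. By Cauchy–Schwarz along the path,
$$\mathbb E\max_\Pi u^2\le\kappa\,\mathbb E\sum_{e\in\Pi}\frac{\omega_e(\nabla_eu)^2}{|\nabla_eg|}\le\kappa\|u\|_+^2 .$$
This gives the first part of (9). The second is the identity $\mathcal E(u,\omega u)=\|u\|_+^2+u(v)^2/2$.

For the third, write $\nabla_e(\omega u)=\omega_e\nabla_eu+u_e\nabla_eg$ and use the triangle inequality. The first term contributes $\|u\|_+$. The second contributes at most $\kappa\|u\|_+$, because
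$$\sum_ew_e\frac{u_e^2(\nabla_eg)^2}{\omega_e}=\mathbb E\sum_{e\in\Pi}u_e^2\frac{|\nabla_eg|}{\omega_e}\le\kappa\,\mathbb E\max_\Pi u^2\le\kappa^2\|u\|_+^2 .$$

**Step 2 (the sparsifier respects the weight).** From now on, $g$ and the norms refer to $\mathcal H$, and $\rho=1/K$. We claim that for every $v$ and all $f,\phi$,
$$|\Delta(f,\phi)|\le K^{-1/2}\|f\|_+\|\phi\|_- .\tag{10}$$

In Algorithm 2 we have $t\le\log_2n$, so every piece has hop diameter at most $J$. The pieces have at most $2n$ nodes in total, so the output has $O(n/\alpha^2)$ edges. There are at most $J$ levels. Hence $\widetilde O(nK)$ edges are stored at any time.

The graph $\mathcal H$ contains all edges kept by the filter. By (7), $g$ changes by at most $\rho/J^2$ across a rejected edge. So $\omega$ varies by a factor of at most $1+1/J$ on each piece. For a piece $P$ and its sparsifier $P'$, it follows that
$$|(\mathcal E_{P'}-\mathcal E_P)(f,\phi)|\le\alpha\sqrt{\mathcal E_P(f)\mathcal E_P(\phi)}\le2\alpha\|f\|_{+,P}\|\phi\|_{-,P},$$
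$$\|f\|_{\pm,P}^2\le\frac{1+1/J}{1-\alpha}\|f\|_{\pm,P'}^2 .$$
Here the extra subscript indicates which weighted edges are summed over. The weight $\omega$ is the same throughout.

Pass from $\mathcal G$ to $\mathcal H$ in $J$ stages, each of which performs all replacements of one level. By the second inequality, the squared norms at every stage are at most 8 times those of $\mathcal H$. By the first inequality and Cauchy–Schwarz over the pieces, each stage changes $\mathcal E(f,\phi)$ by at most $16\alpha\|f\|_+\|\phi\|_-$. Summing over the stages gives (10). We also get $\mathcal E_{\mathcal H}\le(1+\alpha)^J\mathcal E_{\mathcal G}\le2\mathcal E_{\mathcal G}$.

**Step 3 (contraction).** Take $\kappa=1+\ln(1+2n^2)$ and $K=48\kappa^3\Lambda^{1/(k+1)}/\varepsilon^2$. If $K>n$, we store the whole graph. Otherwise this $\kappa$ is admissible in Step 1.

For $u=\Phi f$, relations (1), (9) and (10) give
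$$\|u\|_+^2\le\mathcal E_{\mathcal H}(u,\omega u)=\Delta(f,\omega u)\le\theta\|f\|_+\|u\|_+,\qquad\theta:=2\kappa/\sqrt K\le\tfrac12 .$$
Thus $\|\Phi f\|_+\le\theta\|f\|_+$.

For $\phi\in\mathcal U$ we have $\mathcal E_{\mathcal H}(\hat f-\tilde f,\phi)=\Delta(\hat f,\phi)$, so $\hat f=\tilde f+\Phi\hat f$. Therefore
$$\hat f-\sum_{i<k}\Phi^i\tilde f=\Phi^k\hat f,\qquad\|\hat f\|_+\le2\|\tilde f\|_+ .$$
Since $\mathcal E_{\mathcal H}(\tilde f)\le\mathcal E_{\mathcal H}(\hat f)\le4\Lambda$, inequality (8) gives $\|\tilde f\|_+^2\le\frac12+4\Lambda/K$. By (9),
$$(\Phi^k\hat f)(v)^2\le\kappa\,\theta^{2k}\Big(2+\frac{16\Lambda}K\Big)\le\kappa\cdot\frac{\varepsilon^2}{12\kappa}\Lambda^{-k/(k+1)}\cdot3\Lambda^{k/(k+1)}=\frac{\varepsilon^2}4 .$$
This holds for every non-terminal $v$. At terminals the error is zero.

**Step 4 (passes and bits).** For ALL, the algorithm computes the $k=p$ terms directly. For ONE, note that by (1) the operator $\Phi$ is self-adjoint on $\mathcal U$ with respect to $\mathcal E_{\mathcal H}$. So for $1\le i\le p-1$,
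$$(\Phi^{p-1+i}\tilde f)(v)=\mathcal E_{\mathcal H}(\Phi^ig,\Phi^{p-1}\tilde f)=\Delta(\Phi^ig,\Phi^{p-2}\tilde f).\tag{11}$$
The last pass has computed $L_{\mathcal G}\Phi^{p-2}\tilde f$. Hence all $2p-1$ terms are available.

It remains to bound the precision. We may assume $p=O(\log n)$, since beyond that $\Lambda^{1/(k+1)}\le2$. Build each sparsifier with accuracy $\alpha/2$. Then round its weights up to a dyadic grid whose step is $n^{-O(1)}$ times the least weight in the piece. Pieces are connected, so the rounding costs at most another $\alpha/2$. After $J$ levels, each weight has $O(\log^2n)$ bits.

Green's functions are at most $2n$, and the terminal edges cancel in $\Delta$. So $\Phi$ enlarges the maximum norm by at most $n^{O(1)}$. Storing the vectors with $O(\log^2n)$ bits per entry therefore adds error below $\varepsilon/2$. ∎

Finally, we check that the lower bounds are due to determinism alone. The following bound serves only as a benchmark. It uses the keep-and-halve scheme of Koutis & Xu (2016), with our filter in place of their spanners.

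**Proposition 4.** *For every $\gamma\in[0,1]$, a randomized one-pass algorithm solves* ALL *with probability at least $1-1/n$, using $\widetilde O(n/\varepsilon^2)$ bits.*

*Proof.* Split the edges into unit edges and send them to level 0. Each level runs its own filter with threshold $\tau\le1/2$ on the unit edges it receives. It forwards each rejected edge to the next level with probability $1/2$. An edge at level $i$ counts with weight $2^i$. With probability at least $0.99$, no edge leaves the first $O(\log n)$ levels. We store only these levels and return the HFS of the kept edges.

Fix a non-terminal $v$. Go from $\mathcal G$ to the kept graph one level at a time. At each level, double or delete the rejected edges one by one, in uniformly random order. Let $h$ and $g$ be the current HFS and Green's function, and put $X_e=w_e\nabla_eh\,\nabla_eg$. By the Sherman–Morrison formula, processing $e$ changes $h(v)$ by
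$$\frac{-\xi X_e}{1+\xi t_e}=\frac{-\xi X_e+t_eX_e}{1-t_e^2}.$$
Here $\xi$ is a fresh random sign, and $t_e$ is $w_e$ times the resistance across $e$ with the terminals glued.

The kept edges of the current level are present, so every pending edge has $t_e\le\tau$. By (7), it also has $w_e|\nabla_eg|\le\tau$. Since $|\nabla_eg|\le2g_e$, inequality (8) gives $\sum X_e^2\le\tau$ over the pending edges. Taking $\rho=n^{-O(1)}$ so small that $\rho\,\mathcal E(h)\le1/2$, it also gives
$$\sum_e|X_e|\le\|h\|_+\|g\|_-=O(\sqrt{\log n}).$$

When $j$ edges are pending, the next one is uniform among them. The term containing $\xi$ is then a martingale increment with second moment $O(\tau/j)$. The other term has expected size $O(\tau\sqrt{\log n}/j)$. Summing over $j$ and over the levels, the expected error is $O(\sqrt\tau\log n+\tau\log^{5/2}n)$.

This is at most $\varepsilon/10$ when $\tau$ is a small multiple of $\varepsilon^2/\log^3n$. The coordinatewise median of $O(\log n)$ independent runs is then accurate at all nodes with the stated probability. ∎

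## 4. Conclusions and Future Work

We determined, up to logarithms, the deterministic space complexity of HFS on unweighted graphs for every fixed number of passes, including its dependence on the regularizer. Unless the regularization is strong, learning within the budget of Sparse-HFS requires randomness, and no analysis based on spectral approximation alone can certify it.

Three gaps remain.

- For weighted graphs and $p\ge2$, we know the space only as $n^{1+\Theta(1/p)}$.
- For unweighted graphs in near-linear space, Theorem 1(a) gives $\Omega(\sqrt{\log n/\log\log n})$ passes, while the upper bound is $O(\log n/\log\log n)$.
- For the generalization error, we have not shown that the exponent in Theorem 2 is tight when $p\ge2$.

We also make no claim about the running time of Local-HFS.
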